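\documentclass[letterpaper,12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{A short proof of the lifting theorem\\ for sampled processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Georgiou and Lindquist showed that a stable discrete-time Gauss--Markov model
with nonsingular noise covariance is a sampled continuous-time model when its
state matrix has a principal logarithm that satisfies a Lyapunov inequality.
We obtain this from one application of the fundamental theorem of calculus over
a single sampling interval. The proof uses no infinite-horizon Gramian and no
existence or uniqueness theory for the continuous-time Lyapunov equation. It
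applies unchanged to singular noise and to any real logarithm that satisfies the
inequality. We also prove their theorem on models with a constant term, by a
projection in place of minimum-phase spectral factorization.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a time series, recorded every $h>0$ time units, for
which a linear stochastic model is known. Could it have been read off a
continuous-time model, and if so, which one? The answer matters because sampling
can spread a few noise sources over all directions of the state space. Exact
relations among the variables are then lost from view until the model is
{\em lifted} back to continuous time.

The central result of Georgiou and Lindquist \cite[Theorem~2]{GL} describes the
passage in both directions. Their argument is organized around the
infinite-horizon Gramian, which solves both a discrete-time and a
continuous-time Lyapunov equation. In the lifting direction, however, we are
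handed the solution $P$ of the discrete-time equation, and on that route $P$
must first be identified with the Gramian of the model under construction.

The aim of this note is to remove that step. The map $X\mapsto X-AXA'$, with
$A=e^{Fh}$, is a product of two linear maps. The first takes $P$ to the
proposed continuous-time noise intensity, and the second takes a noise intensity
to the covariance of the sampled noise. Evaluating the product at $P$ proves
that the lifting works. The underlying identity is classical; our contribution
is the observation that it is all the lifting requires.

The note is organized as follows. Section~\ref{sec:main} contains the complete
proof of \cite[Theorem~2]{GL}; the next two sections are supplements.
In Section~\ref{sec:all} the same identity gives necessary and sufficient
conditions for a stable model to lift, and an example shows the role of the
branch of the logarithm. Section~\ref{sec:D} proves \cite[Theorem~4]{GL}, on
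models with a constant term. Section~\ref{sec:end} compares the argument with
earlier ones.

\section{Sampling and lifting through one identity}\label{sec:main}

Matrices are real and, as in \cite{GL}, processes are Gaussian with zero mean.
The two models to be compared are
\begin{align}
dx(t)&=Fx(t)\,dt+G\,dw(t), & \zeta(t)&=Hx(t), \label{eq:ct}\\
x_{k+1}&=Ax_k+Bv_k, & \zeta_k&=Cx_k, \label{eq:dt}
\end{align}
with states in $\mathbb R^n$, a standard Wiener process $w$, and normalized
white noise $v$. We call $A$ {\em stable} if its eigenvalues lie in the open
unit disc. On symmetric $n\times n$ matrices define the linear maps
\[
\cL(X):=-(FX+XF'),\qquad
\cS(Y):=\int_0^h e^{F\tau}Ye^{F'\tau}d\tau .
\]

Variation of constants in \eqref{eq:ct} gives
\[
x((k+1)h)=e^{Fh}x(kh)+\eta_k,\qquad
\eta_k:=\int_{kh}^{(k+1)h}e^{F((k+1)h-\tau)}G\,dw(\tau).
\]
The $\eta_k$ are Wiener integrals over disjoint intervals, so they are
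independent, and each has covariance $Q:=\cS(GG')$. Accordingly, \eqref{eq:dt}
is the {\em sampled version} of \eqref{eq:ct} when
\begin{equation}\label{eq:sampled}
A=e^{Fh},\qquad C=H,\qquad BB'=\cS(GG').
\end{equation}
Indeed, $x_k=x(kh)$ and $\zeta_k=\zeta(kh)$ then satisfy \eqref{eq:dt} with
$Bv_k=\eta_k$.\footnote{For invertible $B$ take $v_k=B^{-1}\eta_k$. In general
take $v_k=B^\dagger\eta_k+(I-B^\dagger B)e_k$, where $\dagger$ denotes the
Moore--Penrose inverse and $e$ is an independent normalized white noise. The
covariance of $v_k$ is $B^\dagger B+(I-B^\dagger B)=I$, and $Bv_k=\eta_k$
because $\eta_k$ lies a.s.\ in the range of $B$.}

Now, the derivative of $e^{F\tau}Xe^{F'\tau}$ is
$-e^{F\tau}\cL(X)e^{F'\tau}$. Integrating from $0$ to $h$, we get
\begin{equation}\label{eq:key}
\cS(\cL(X))=X-e^{Fh}Xe^{F'h}
\end{equation}
for every $F$ and every symmetric $X$. We are ready for the theorem.

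\begin{thm}[{\cite[Theorem~2]{GL}}]\label{thm:main}
If $(F,G)$ is controllable, then $Q>0$ and \eqref{eq:dt} with
$(A,B,C)=(e^{Fh},Q^{1/2},H)$ is the sampled version of \eqref{eq:ct}.
In the other direction, let \eqref{eq:dt} be given with $A$ stable, let $P$ solve
\begin{equation}\label{eq:P}
P=APA'+BB',
\end{equation}
and assume that
\begin{itemize}
\item[i)] the principal logarithm $\log(A)$ exists,
\item[ii)] $\det(BB')\neq0$,
\item[iii)] $\log(A)P+P\log(A)'\le0$.
\end{itemize}
Put $F=\frac1h\log(A)$ and $H=C$. Then $-(FP+PF')=GG'$ for some $G$ of full
column rank, and for every such $G$ the model \eqref{eq:dt} is the sampled
version of \eqref{eq:ct}.
\end{thm}

\begin{proof}
For the first part only $Q>0$ remains to be checked. If
$a'Qa=\int_0^h\|G'e^{F'\tau}a\|^2d\tau=0$, then $G'e^{F'\tau}a$ vanishes on
$[0,h]$. So do its derivatives $G'(F')^ja$ at $\tau=0$, and controllability
gives $a=0$.

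For the second part, iii) says that $\cL(P)\ge0$, so $G$ exists. By
\eqref{eq:key} and \eqref{eq:P},
\[
\cS(GG')=\cS(\cL(P))=P-APA'=BB',
\]
and \eqref{eq:sampled} holds.
\end{proof}

Condition ii) was not used, and of $\log(A)$ we used only that it is a real
matrix whose exponential is $A$.

The identity also matches the stationary solutions. Start the lifted model at
an $x(0)$ that has covariance $P$ and is independent of $w$. Then
\eqref{eq:key}, with $t$ in place of $h$, says that $x(t)$ has covariance $P$
for all $t\ge0$. The time-homogeneous Markov process $x$ is therefore
stationary, and its samples have the law of the stationary solution of
\eqref{eq:dt}.

\section{Which models lift, and in how many ways?}\label{sec:all}

Let $A=e^{Fh}$ be stable. If $X=AXA'$, then $X=A^kX(A')^k\to0$, and so the map
$X\mapsto X-AXA'$ is invertible. By \eqref{eq:key} this map is $\cS\circ\cL$.
Since the dimension is finite, $\cS$ is invertible as well. This leaves no
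freedom in the choice of $GG'$.

\begin{thm}\label{thm:all}
Let $A$ be stable, let $B$ be arbitrary, and let $P$ solve \eqref{eq:P}. Then
\eqref{eq:dt} is the sampled version of \eqref{eq:ct} if and only if
\[
e^{Fh}=A,\qquad H=C,\qquad GG'=-(FP+PF').
\]
Hence a lifting in the sense of \eqref{eq:sampled} exists if and only if some
real logarithm of $A$ satisfies iii). For any lifting, $(F,G)$ is controllable
if and only if ii) holds.
\end{thm}

\begin{proof}
When $e^{Fh}=A$ we have $BB'=\cS(\cL(P))$. As $\cS$ is invertible,
$BB'=\cS(GG')$ is equivalent to $GG'=\cL(P)$. Controllability implies ii) by
Theorem~\ref{thm:main}. Without controllability, some $a\ne0$ has
$G'(F')^ja=0$ for all $j\ge0$. Then $G'e^{F'\tau}a\equiv0$ and $BB'a=Qa=0$.
\end{proof}

\begin{example}
The principal branch alone would not suffice in Theorem~\ref{thm:all}. With
$\beta=\sqrt{1+4\pi^2}$, take the controllable model
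\[
F=\begin{pmatrix}-2&\beta\\-\beta&0\end{pmatrix},\qquad
G=\begin{pmatrix}2\\0\end{pmatrix},\qquad H=I .
\]
Its output obeys the exact relation $d\zeta_2=-\beta\zeta_1dt$. Since
$\cL(I)=GG'$, identity \eqref{eq:key} gives $BB'=I-AA'$, and $P=I$ for every
$h$. Since $(F+I)^2=-4\pi^2I$,
\[
A=e^{-h}\Big(\cos(2\pi h)\,I+\frac{\sin(2\pi h)}{2\pi}(F+I)\Big).
\]
For $h=\frac12$ we get $A=-e^{-1/2}I$, which has no principal logarithm although
the model is a sampled one. For $h=1$ we get $A=e^{-1}I$. The principal
logarithm then gives a second lifting, $(-I,\sqrt2\,I,I)$, whose two outputs are
independent.
\end{example}

\section{When can a constant term be absorbed?}\label{sec:D}

Consider next the stationary solution, for $k\in\mathbb Z$, of
\begin{equation}\label{eq:D}
\xi_{k+1}=A\xi_k+Bv_k,\qquad \zeta_k=C\xi_k+Dv_k,
\end{equation}
with $A$ stable and invertible. The output has spectral density
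$\Psi(z)=W(z)W(z^{-1})'$, where $W(z)=C(zI-A)^{-1}B+D$. In particular,
$\Psi(0)=(D-CA^{-1}B)D'$.

Write $\E_k$ for conditional expectation given $\{\zeta_j:j\le k\}$, and let
$P_-$ be the covariance of the predictor $\E_k\xi_{k+1}$.\footnote{This is the
matrix that \cite{GL} computes by a Riccati iteration. To see this, let $\Pi_k$
be the covariance of the projection of $\xi_k$ on $\zeta_0,\dots,\zeta_{k-1}$.
By stationarity and the convergence of projections on increasing subspaces,
$\Pi_k\to P_-$. Put $\Lambda_0=CPC'+DD'$ and $\bar C=CPA'+DB'$, with $P$ as in
\eqref{eq:P}. The innovation in $\zeta_k$ has covariance
$\Delta_k=\Lambda_0-C\Pi_kC'$, and its cross-covariance with $\xi_{k+1}$ is
$N_k=\bar C-C\Pi_kA'$. This gives the Kalman recursion
$\Pi_{k+1}=A\Pi_kA'+N_k'\Delta_k^\dagger N_k$, $\Pi_0=0$. The arXiv text of
\cite{GL} has $\Pi-A\Pi A'$ in place of $A\Pi A'$, which we read as a misprint.}
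Define
\[
x_k:=A^{-1}\E_k\xi_{k+1},\qquad\text{with covariance}\quad
\hat P:=A^{-1}P_-(A')^{-1}.
\]
Since $v_{k+1}$ is independent of the outputs up to time $k$,
\[
\E_kx_{k+1}=A^{-1}\E_k\xi_{k+2}=\E_k\xi_{k+1}=Ax_k .
\]
The vectors $x_{k+1}-Ax_k$ are thus stationary Gaussian martingale differences,
that is, white noise, and each is orthogonal to the corresponding $x_k$. Writing
them as $\hat B\hat v_k$ with $\hat v$ normalized, we have
\begin{equation}\label{eq:state}
x_{k+1}=Ax_k+\hat B\hat v_k,\qquad \hat P=A\hat PA'+\hat B\hat B'.
\end{equation}
As for the output, the vector
\[
\zeta_k-CA^{-1}\xi_{k+1}=(D-CA^{-1}B)v_k
\]
is orthogonal to $\zeta_j$ for $j<k$, and its cross-covariance with $\zeta_k$ is
exactly $\Psi(0)$. If $\Psi(0)=0$, it is therefore annihilated by $\E_k$, which
means that
\begin{equation}\label{eq:output}
\zeta_k=Cx_k .
\end{equation}
We arrive at \cite[Theorem~4]{GL}, here without the hypothesis ii) and for any
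real logarithm.

\begin{thm}\label{thm:D}
In \eqref{eq:D}, let $A$ be stable with $A=e^{Fh}$ for a real $F$. Assume that
$\Psi(0)=0$ and $F\hat P+\hat PF'\le0$. Take $H=C$ and any $G$ with
$GG'=-(F\hat P+\hat PF')$, for instance one of full column rank. Then the
process $\zeta_k$ has the law of the sampled stationary output of \eqref{eq:ct}.
\end{thm}

\begin{proof}
By \eqref{eq:state} and \eqref{eq:output}, $\zeta_k$ is the stationary output of
a model \eqref{eq:dt} with parameters $(A,\hat B,C)$. This model is the sampled
version of \eqref{eq:ct}, because \eqref{eq:key} gives
$\cS(GG')=\hat P-A\hat PA'=\hat B\hat B'$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Recovering a continuous-time model from its samples is an old problem. The
ambiguity of the logarithm was studied by Phillips \cite{Ph}, and Hansen and
Sargent \cite{HS} used positivity of the noise intensity to rule out branches.
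The test in Theorem~\ref{thm:all} is in substance theirs. Cao, Lindquist and
Picci \cite{CLP} restate Theorem~\ref{thm:main} without a new proof, and trace
the inversion procedure to the literature on continuous-time ARMA
identification, in particular \cite{So,MF}. Identity \eqref{eq:key} is the
integrated form of Lyapunov's classical computation. With $X$ the stationary
covariance of a given stable system, it is a familiar discretization formula;
see \cite[Algorithm~1]{WAG}. Its discrete counterpart, a telescoping sum, is
what Georgiou and Lindquist use for subsampling \cite[Theorem~3]{GL}, and we
have nothing to add to that proof.

The earlier arguments for Theorem~\ref{thm:main} are not long, so we state
precisely what has been saved.
\begin{itemize}
\item[a)] In \cite{GL} the verification of \eqref{eq:sampled} for the lifted
model is left to the reader. With the tools prepared there, one checks that the
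eigenvalues of $F$ lie in the open left half-plane, forms
$\int_0^\infty e^{F\tau}GG'e^{F'\tau}d\tau$, shows that it solves $\cL(X)=GG'$,
identifies it with $P$ by uniqueness, and splits the integral at $h$. These
steps are replaced by putting $X=P$ in \eqref{eq:key}.
\item[b)] The closest finite-horizon argument we know is that of Wahlstr\"om,
Axelsson and Gustafsson \cite[Lemma~3]{WAG}, who compute the product in the
opposite order: $\cL(\cS(Y))=Y-AYA'$. To obtain the lifting from their
characterization of $Q$, one shows that $Q$ and $BB'$ solve the same Lyapunov
equation, and then cancels $\cL$ by the eigenvalue criterion for Sylvester
equations. In the order $\cS\circ\cL$ there is nothing to cancel.
\item[c)] For models with a constant term, the idea of advancing the state by
one step and multiplying by $A^{-1}$ comes from \cite{GL}. There it is justified
by passing to the minimum-phase spectral factor and invoking a theorem from
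\cite{LP} on the rank of its constant term. Reading $\Psi(0)$ as a
cross-covariance makes both unnecessary.
\end{itemize}

\end{document}
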